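# Nonexpansive Schemes of Arbitrary Order for m-Accretive Vector Fields on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** On a Hadamard manifold, the accretivity of a monotone vector field says that the implicit Euler step, a method of order one, is nonexpansive for every step size. We show that this property is compatible with any order of accuracy. For each $s$ we construct an implicit scheme with $s$ stages which has order $2s$ on smooth fields and which is uniquely solvable and nonexpansive for every set-valued m-accretive field and every step size. This holds on the whole manifold for symmetric spaces, for pinched negative curvature with bounded geometry, and for products of these. On an arbitrary Hadamard manifold it holds on any prescribed ball, and adding a projection gives a globally nonexpansive method of order $2s-1$. Along smooth trajectories the error of the scheme is $O(h^s)$, with a constant independent of the field. We apply the results to singularities and to convex minimization.

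**Keywords** Hadamard manifold · Monotone vector field · Accretive vector field · Resolvent · Nonexpansive mapping · B-stability · Convex function

## 1 Introduction

The solutions of an evolution inclusion $x'\in-A(x)$ governed by a monotone operator never move apart. A discretization with the same property for all monotone operators and all step sizes $h>0$ is called *B-stable*. It does not amplify errors, however irregular the operator is. The basic example is the resolvent $(I+hA)^{-1}$, that is, the implicit Euler or proximal step. Its nonexpansivity is precisely the accretivity of $A$.

The resolvent has order one, and whether one can do better depends on the space. In Hilbert spaces, where accretive and monotone operators are the same, Butcher [1] proved that the Gauss method with $s$ stages, of order $2s$, is B-stable; see [2] for the resulting theory. By contrast, a Runge–Kutta method that is nonexpansive for all step sizes and all accretive operators on Banach spaces has order at most one [3, 4].

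Monotone vector fields on Riemannian manifolds were introduced by Németh [5]. Wang, López, Martín-Márquez and Li [6] defined accretive vector fields and proved that the two notions agree on Hadamard manifolds. Thus the resolvent is nonexpansive there; see also [7, 8]. Arnold, Celledoni, Çokaj, Owren and Tumiotto [9] began the study of B-stability on manifolds. They established it for the geodesic implicit Euler method in nonpositive curvature and left other classes of methods open. Conditional results for the explicit Euler method are given in [10]. Methods of high order on manifolds are plentiful [11], but we know of no published B-stable method of order greater than one on any nonflat Hadamard manifold.

Our purpose is to extend the equivalence theorem of [6] from order one to all orders. For each $s$ we construct a scheme with $s$ stages. It is defined on the whole manifold if the curvature is *regular* (Definition 2.4), as it is for hyperbolic spaces and positive definite matrices. On any other Hadamard manifold it is defined on an arbitrarily prescribed ball. Its parameters depend on the geometry, but not on the field or the step size. For every m-accretive field, possibly set-valued and without singularities, and for every $h>0$, the step is well defined and nonexpansive (Theorem 4.2). On smooth fields it has order $2s$, the largest order of an $s$-stage Runge–Kutta method in Euclidean space (Theorem 5.1). It follows that every Hadamard manifold carries globally nonexpansive methods of arbitrarily high order (Corollary 5.2).

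We start from Gauss collocation in exponential coordinates, in the manner of Munthe-Kaas [11], and from Wanner's proof [12] of Butcher's theorem. That proof is an exact identity and leaves no room for curvature terms. We make room by displacing the points where the field is evaluated. Linear displacements of this kind are known as perturbed collocation [13]. Ours is nonlinear, and this is the new ingredient. For small data it is weak enough to preserve order $2s$ and strong enough to dominate the curvature errors. For large data, where no expansion is available, it turns the scheme into a relaxed resolvent.

Section 2 collects the geometric tools. In Sect. 3 we define the scheme and prove the main inequality. Section 4 treats solvability and nonexpansivity, and Sect. 5 the error estimates. Section 6 contains the applications.

## 2 Preliminaries

Throughout, $M$ is a smooth Hadamard manifold of dimension $m$, $\|\cdot\|$ is the Riemannian norm and $\log_y:=\exp_y^{-1}$. We fix a diffeomorphism of $M$ onto $\mathbb R^m$, which identifies $TM$ with $\mathbb R^{2m}$. Differences of points, and their norms $|\cdot|$, refer to these coordinates. For $P=(y,w)$ and $\tilde P=(\tilde y,\tilde w)$ in $TM$, put
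$$\mu(P,\tilde P):=-\langle w,\log_y\tilde y\rangle-\langle\tilde w,\log_{\tilde y}y\rangle,\qquad E_r(P):=\exp_y(rw).$$

**Definition 2.1** [6] A set-valued vector field $A$, with graph $\operatorname{gr}A\subset TM$, is

(a) *monotone* if $\mu(P,\tilde P)\ge0$ for all $P,\tilde P\in\operatorname{gr}A$;

(b) *accretive* if $d(y,\tilde y)\le d(E_r(P),E_r(\tilde P))$ for all $P,\tilde P\in\operatorname{gr}A$ and $r\ge0$;

(c) *m-accretive* if it is accretive and $E_1(\operatorname{gr}A)=M$.

By [6, Theorem 4.6], (a) and (b) are equivalent. The proof, through [6, Lemmas 3.6 and 4.5], concerns one pair of points at a time, so we need no assumption on the domain of $A$. By the same theorem, a maximal monotone field with domain $M$ is m-accretive. This applies to every continuous single-valued monotone field on $M$.

**Lemma 2.2** *If $A$ is m-accretive, then $\operatorname{gr}A$ is closed and $E_r:\operatorname{gr}A\to M$ is a homeomorphism for each $r>0$. In particular, $rA$ is m-accretive.*

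*Proof* By accretivity, $E_r$ is injective on the graph. Its inverse is $x\mapsto(J_rx,\,r^{-1}\log_{J_rx}x)$, where $J_r$ is nonexpansive. Hence $E_1$ is a homeomorphism, and $\operatorname{gr}A=\{(y,w):J_1(\exp_yw)=y\}$ is closed. The range of $E_r$ is open by invariance of domain. It is closed because $J_r$ preserves Cauchy sequences and the graph is closed. So it is $M$. □

If $\dot P$ is the velocity of a curve $(y,w)$ in $TM$, define
$$G(\dot P):=\langle\dot y,\dot w\rangle,$$
where $\dot w$ is the covariant derivative. This is a smooth field of quadratic forms on $TM$.

**Lemma 2.3** *Suppose that $P_n,\tilde P_n\to P$, $\mu(P_n,\tilde P_n)\ge0$ and $(\tilde P_n-P_n)/\tau_n\to\dot P$, where $\tau_n>0$. Then $G(\dot P)\ge0$.*

*Proof* We have $\mu(P,\tilde P)=\langle\hat w-w,\log_y\tilde y\rangle$, where $\hat w$ is the parallel transport of $\tilde w$ to $y$. Both factors are smooth and vanish on the diagonal. Thus $\mu(P,\tilde P)=G_P(\tilde P-P)+O(|\tilde P-P|^3)$, locally uniformly. □

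We regard the curvature as a symmetric bilinear form $\mathcal R$ on $\Lambda^2TM$, with the sign for which $\mathcal R(u\wedge v,u\wedge v)\le0$. A parallel field $\pi$ of orthogonal projections of $\Lambda^2TM$ *carries the curvature* if $\mathcal R(a,b)=\mathcal R(\pi a,\pi b)$ for all $a,b$. The identity always does.

**Definition 2.4** $M$ has *regular curvature* if $\mathcal R$ and each of its covariant derivatives are bounded, and there are $\kappa>0$ and a field $\pi$ carrying the curvature such that
$$-\mathcal R(u\wedge v,u\wedge v)\ge\kappa\|\pi(u\wedge v)\|^2\quad\text{for all }u,v.\tag{1}$$

*Example 2.5* The following Hadamard manifolds have regular curvature.

(a) All symmetric spaces of nonpositive curvature. Here $\mathcal R$ is parallel and negative semidefinite, and $\pi$ is the projection onto the orthogonal complement of its kernel.

(b) Manifolds with sectional curvature at most $-\kappa$ for which $\mathcal R$ and its covariant derivatives are bounded. Here $\pi$ is the identity. Universal covers of closed negatively curved manifolds are of this type.

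(c) Products of manifolds with regular curvature. Take the projections of the factors, and zero on mixed bivectors.

The next lemma shows that the curvature acts on the initial value $u$ of a Jacobi field only through $\pi(u\wedge\xi)$.

**Lemma 2.6** *Let $\pi$ carry the curvature and let $z\in M$. There are symmetric bilinear forms $B(\xi)$ on $\Lambda^2T_zM\oplus T_zM$, smooth in $\xi\in T_zM$, with the following properties.*

(i) *The Jacobi field along $t\mapsto\exp_zt\xi$ with $J(0)=u$, $J'(0)=\eta$ satisfies*
$$\|J(1)\|^2=\|u\|^2+2\langle u,\eta\rangle+B(\xi)[X,X],\qquad X=(\pi(u\wedge\xi),\eta).$$

(ii) *$B(0)[(a,\eta),(a,\eta)]=\|\eta\|^2-\mathcal R(a,a)$.*

(iii) *Let $\xi,v$ be vector fields along a curve through $z$ with velocity $u$, and let $\sigma=(\exp_z\xi,\ d(\exp_z)_\xi v)$. With $X=(\pi(u\wedge\xi),\dot\xi)$ and $Z=(\pi(u\wedge v),\dot v)$,*
$$2G(\dot\sigma)=2\langle u,\dot v\rangle+F_B(\xi,v,X,Z),$$
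*where $F_B(\xi,v,X,Z):=2B(\xi)[X,Z]+B'(\xi;v)[X,X]$ and $B'(\xi;v)$ is the derivative of $B$ in the direction $v$.*

*On $\{\|\xi\|\le1\}$, $B$ and each of its derivatives are bounded uniformly for $z$ in a bounded set, and uniformly for $z\in M$ if the curvature is regular.*

*Proof* Identify the tangent spaces along the geodesic by parallel transport, and let $\mathcal R_t$ be the curvature at time $t$. Write $J=u+j$ and $a=\pi(u\wedge\xi)$. The Jacobi equation becomes
$$\langle j'',b\rangle=-\mathcal R_t(a+j\wedge\xi,\ b\wedge\xi)\ \text{ for all }b,\qquad j(0)=0,\quad j'(0)=\eta .$$
This problem makes sense for an arbitrary pair $X=(a,\eta)$. Its solution is linear in $X$ and smooth in $\xi$. Set
$$B(\xi)[X,X]:=\|j(1)\|^2-2\int_0^1(1-t)\,\mathcal R_t(a+j\wedge\xi,\ a)\,dt .$$
Taking $b=u$ and integrating twice gives (i), and (ii) is immediate.

For (iii), let $\tau$ be the parameter of the curve and put $\Theta(\tau,t)=\exp_z(\xi+tv)$. By the symmetry of the connection, $2G(\dot\sigma)=\partial_t\|\partial_\tau\Theta\|^2$ at $t=0$. Now apply (i) with $\xi+tv$ and $\dot\xi+t\dot v$, and differentiate.

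The bounds follow from the formula for $B$. Indeed, in normal coordinates and a radially parallel frame, the derivatives of the curvature components are controlled by bounds on $\mathcal R$ and its covariant derivatives [14]. □

Finally, fix $s\ge1$. Let $t_i\in(0,1)$ and $b_i>0$, $1\le i\le s$, be the nodes and weights of the Gauss rule on $[0,1]$, which is exact up to degree $2s-1$. Let $\ell_1=1,\ell_2,\dots,\ell_s$ be the orthonormal Legendre polynomials on $[0,1]$, with $\deg\ell_k=k-1$. Subtracting Taylor polynomials gives, for vector-valued $f$,
$$\Big\|f(1)-f(0)-\sum_ib_if'(t_i)\Big\|\le C_s\max\|f^{(2s+1)}\|,\tag{2}$$
$$\Big\|\sum_ib_i\ell_k(t_i)f(t_i)\Big\|\le C_s\max\|f^{(k-1)}\|.\tag{3}$$
Here and below, $C_s$ denotes constants depending only on $s$.

## 3 Damped Gauss Schemes on Hadamard Manifolds

We treat two settings together.

**(I)** $M$ has regular curvature, $\pi$ is as in (1), and $\Omega=M$.

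**(II)** $M$ is any Hadamard manifold, $\pi$ is the identity, and $\Omega$ is an open ball with arbitrary centre $o$ and radius $r$.

Fix smooth functions $\vartheta,\chi:[0,\infty)\to[0,1]$. We take $\vartheta$ nondecreasing, with $\vartheta(\rho)=\rho$ on $[0,\frac12]$ and $\vartheta=1$ on $[1,\infty)$. We take $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. The scheme has parameters $K\ge1$ and $\delta,\varepsilon\in(0,1]$. Put
$$\nu_k:=2s+1-2k,\qquad1\le k\le s.$$

The unknown is $\zeta=(z,c)$, where $z\in M$ and $c=(c_1,\dots,c_s)\in(T_zM)^s$. These pairs form a manifold $\mathcal Z\cong\mathbb R^{(s+1)m}$. For $c\ne0$, define $\rho>0$ and $\theta:=\vartheta(\rho)$ by
$$\sum_k\nu_k\,\theta^{2-2k}\|c_k\|^2=\delta^2\rho^2 .\tag{4}$$
The left side is nonincreasing in $\rho$, so the solution is unique and smooth in $(c,\delta)$. It extends continuously by $\rho=\theta=0$ at $c=0$. Define polynomials with values in $T_zM$ by
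$$p=\sum_kc_k\ell_k,\qquad q(t)=\int_0^tp,\qquad e=K\sum_k\theta^{\nu_k}c_k\ell_k,\qquad\xi=\chi(\rho)\,q-e .$$
The *stages* are the points of $TM$ given by
$$\sigma_i(\zeta)=(y_i,w_i):=\big(\exp_z\xi(t_i),\ d(\exp_z)_{\xi(t_i)}\,p(t_i)\big).$$
Put $\iota_0(\zeta):=\exp_zc_1$ and $\psi:=\delta^2\theta^{2s+1}\chi(\rho/2)^2$. The *initial point* of $\zeta$ is
$$\iota:=\iota_0\ \text{ in (I)},\qquad\iota:=\exp_o\big((1+\varepsilon\psi)\log_o\iota_0\big)\ \text{ in (II)}.$$

**Definition 3.1** A *step of size $h$ from $x\in\Omega$* for the field $A$ is a solution $\zeta=(z,c)$ of
$$\iota(\zeta)=x,\qquad w_i\in hA(y_i)\quad(1\le i\le s).\tag{5}$$
Its *outcome* is $z$.

*Example 3.2* In setting (I) the scheme commutes with isometries. For $s=1$ it asks for a geodesic $\gamma$ with $\gamma(0)=z$, $\gamma(1)=x$ and
$$\gamma'(t)\in hA(\gamma(t))\quad\text{at}\quad t=\tfrac12\chi(\rho)-K\vartheta(\rho),\qquad\rho=d(x,z)/\delta .$$
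For short steps this is a slightly shifted midpoint rule.

From now on a dot denotes the (covariant) derivative along a curve in $\mathcal Z$, and
$$u:=\dot z,\qquad\Gamma:=\sum_k\theta^{\nu_k}\|\dot c_k\|^2 .$$
Equation (4) was chosen to give the sign in part (iii) of the next lemma.

**Lemma 3.3** *For $0<\rho\le4$ the following hold.*

(i) *$\theta\le2\rho$, $\ \|c_k\|\le4\delta\theta^k$ and $\sum_k\theta^{\nu_k}\|c_k\|^2\le16\delta^2\theta^{2s+1}$.*

(ii) *$\delta^2\theta^{2s-1}\dot\rho^2\le2s\,\Gamma$.*

(iii) *$\sum_k(\theta^{\nu_k})^{\cdot}\langle c_k,\dot c_k\rangle\ge0$.*

*Moreover, $\iota$ and $\sigma_i$ are $C^1$ on $\mathcal Z$, with derivatives continuous in $(\zeta,\delta)$, and $\dot e=0$, $\dot\psi=0$ at $c=0$.*

*Proof* The choice of $\vartheta$ gives $\theta\le2\rho$ and $\rho\le4\theta$, so (i) follows from (4). Differentiating (4), we get
$$S:=\sum_k\nu_k\theta^{2-2k}\langle c_k,\dot c_k\rangle=\dot\rho\,\Big(\delta^2\rho+\vartheta'(\rho)\sum_k(k-1)\nu_k\theta^{1-2k}\|c_k\|^2\Big).$$
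Hence $\dot\rho S\ge0$ and $\delta^2\rho|\dot\rho|\le|S|$. By the Cauchy–Schwarz inequality and (4), $S^2\le2s\,\delta^2\rho^2\theta^{1-2s}\Gamma$, which gives (ii). The sum in (iii) equals $\theta^{2s-2}\vartheta'(\rho)\dot\rho S\ge0$.

All the maps are smooth where $c\neq0$. Since $\Gamma\le\theta\|\dot c\|^2$, (i) and (ii) bound $\|(\theta^{\nu_k}c_k)^\cdot\|$ and $|\dot\psi|$ by $C_s\theta\|\dot c\|$. These derivatives therefore tend to zero with $c$, which proves the last assertion. □

The following inequality is the core of the paper. It involves neither $A$ nor $h$.

**Theorem 3.4** *In either setting there are $K$, depending only on $s$, and $\varepsilon,\delta_0\in(0,1]$, depending only on $s$, $M$ and $\Omega$, with the following property. Let $0<\delta<\delta_0$ and $\iota(\zeta)\in\Omega$. For any tangent vector $\dot\zeta$, put*
$$\mathcal D:=\|\dot\iota\|^2-\|u\|^2-2\sum_ib_iG(\dot\sigma_i).$$
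*If $\rho\le4$, then $\mathcal D\ge\Gamma/2$. If $\rho>4$, then $\mathcal D\ge0$, with equality only if $\dot c=0$.*

*Proof* By continuity we may assume $c\ne0$. Let $\mathcal D_0$ be the same expression with $\iota_0$ in place of $\iota$. We fix $K$ in Step 2, and then require $\delta_0$ to be so small that $\|p\|+\|q\|+\|e\|\le1$ on $[0,1]$ whenever $\rho\le4$. In setting (II) we have $\iota_0\in\Omega$, so $z$ stays in a bounded set when $\rho\le4$. Thus the bounds of Lemma 2.6 are uniform in both settings. Constants $C$ may depend on $s$, $M$ and $\Omega$, but not on $\delta$ or $\varepsilon$.

*Step 1: the range $\rho>2$.* Here $\xi(t_i)=-Kv_i$, where $v_i=p(t_i)$. So $\sigma_i$ is the velocity of $\gamma_i(t)=\exp_ztv_i$ at time $-K$. Let $J_i$ be the Jacobi field along $\gamma_i$ with $J_i(0)=u$ and $J_i'(0)=\dot v_i$. Then
$$G(\dot\sigma_i)=\langle J_i,J_i'\rangle(-K)=\langle u,\dot v_i\rangle-I_i,\qquad I_i:=\int_{-K}^0\big(\|J_i'\|^2-\mathcal R(J_i\wedge\gamma_i',J_i\wedge\gamma_i')\big)dt .$$
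Squared norms of Jacobi fields are convex, so for every $\zeta$
$$\|\dot\iota_0\|^2\ge\|u\|^2+2\langle u,\dot c_1\rangle.\tag{6}$$
Since $\sum b_i\dot v_i=\dot c_1$, we obtain $\mathcal D_0\ge2\sum b_iI_i\ge0$. If $\mathcal D_0=0$, all $\dot v_i$ vanish, that is, $\dot c=0$. This proves the theorem for $\rho>4$, where $\psi=0$.

Let $2<\rho\le4$. For small $\delta$, the Jacobi operator along $\gamma_i|_{[-1,0]}$ is semidefinite and has norm at most one. Hence $\|J_i''\|^2\le-\mathcal R(J_i\wedge\gamma_i',J_i\wedge\gamma_i')$ there, and
$$\|\dot v_i\|^2=\int_{-1}^0\big((1+t)\|J_i'\|^2\big)'dt\le\int_{-1}^0\big(2\|J_i'\|^2+\|J_i''\|^2\big)dt\le2I_i .$$
As $\sum b_i\|\dot v_i\|^2=\sum\|\dot c_k\|^2=\Gamma$, we conclude that
$$\mathcal D_0\ge\Gamma\qquad(2<\rho\le4).\tag{7}$$

*Step 2: the principal part for $\rho\le2$.* Put
$$Z_k=(\pi(u\wedge c_k),\dot c_k),\qquad H_k=K\theta^{\nu_k}Z_k+\big(0,K(\theta^{\nu_k})^\cdot c_k\big),$$
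and let $Z=\sum Z_k\ell_k$, $H=\sum H_k\ell_k$ and $Y(t)=\int_0^tZ$. Then
$$X:=(\pi(u\wedge\xi),\dot\xi)=\chi Y+(0,\dot\chi q)-H,$$
where $\chi$ stands for $\chi(\rho)$. When we apply Lemma 2.6, the terms $2\langle u,\cdot\rangle$ cancel and
$$\mathcal D_0=B(c_1)[Z_1,Z_1]-\sum_ib_iF_B(\xi,p,X,Z)(t_i).$$
This is linear in $B$. Write $B=B_0+\tilde B$ with $B_0=B(0)$, and accordingly $\mathcal D_0=\mathcal P+\mathcal E$.

The polynomial $B_0[X,Z]$ has degree at most $2s-1$, so the Gauss rule integrates it exactly. Using $Y'=Z$ and $Y(1)=Z_1$, we find
$$\mathcal P=(1-\chi)B_0[Z_1,Z_1]-2\dot\chi\int_0^1\langle q,\dot p\rangle\,dt+2K\sum_k\theta^{\nu_k}B_0[Z_k,Z_k]+2K\sum_k(\theta^{\nu_k})^\cdot\langle c_k,\dot c_k\rangle .$$
The first term is nonnegative by Lemma 2.6(ii), and the last by Lemma 3.3(iii). The second vanishes unless $\theta=1$. In that case $|\dot\chi|\le C_s\Gamma^{1/2}/\delta$, $\|q\|\le C_s\delta$ and $\|\dot p\|\le C_s\Gamma^{1/2}$. So the second term is at least $-C_s\Gamma$, with $C_s$ independent of $K$. Fix $K\ge1$ with $2K-C_s\ge2$. Then
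$$\mathcal P\ge2\Gamma-2\sum_k\theta^{\nu_k}\mathcal R(u\wedge c_k,u\wedge c_k).\tag{8}$$

*Step 3: the remainder for $\rho\le2$.* Put
$$\Lambda=\sum_k\theta^{\nu_k}\|\pi(u\wedge c_k)\|^2,\qquad N^2=\sum_k\theta^{-2k}\|Z_k\|^2 .$$
We claim that
$$|\mathcal E|\le C\delta\,\theta^{2s+1}N^2=C\delta(\Gamma+\Lambda).\tag{9}$$
Lemma 3.3 gives $|\dot\rho|\le C\theta N/\delta$. Writing $e_k=K\theta^{\nu_k}c_k$, we therefore have
$$\|c_k\|\le C\delta\theta^k,\quad\|Z_k\|\le\theta^kN,\quad\|e_k\|\le C\delta\theta^{2s+1-k},\quad\|H_k\|\le C\theta^{2s+1-k}N.\tag{10}$$
If $1\le\rho\le2$, then $\theta=1$, the vectors $c_1,\xi,p$ are $O(\delta)$, and $X,Z$ are $O(N)$. Since $\tilde B(0)=0$, (9) follows.

Let $\rho<1$, so that $\xi=q-e$ and $X=Y-H$. For a function $f$ on $[0,1]$, write $f\prec a$ if $\|f^{(j)}\|\le Ca\theta^j$ for $0\le j\le2s+1$. Such bounds multiply, by Leibniz' rule. The $j$th derivative of $\ell_k$ vanishes for $k\le j$, so (10) yields
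$$p\prec\delta\theta,\qquad Z\prec\theta N,\qquad q,e\prec\delta,\qquad Y,H\prec N.\tag{11}$$
For $\lambda\in[0,1]$, put $\xi_\lambda=q-\lambda e$ and $X_\lambda=Y-\lambda H$. By the chain rule, $\tilde B(\xi_\lambda)\prec\delta$ and $B'(\xi_\lambda),B''(\xi_\lambda)\prec1$.

Consider first $f=\tilde B(q)[Y,Y]\prec\delta N^2$. It satisfies $f(0)=0$, $f(1)=\tilde B(c_1)[Z_1,Z_1]$ and $f'=F_{\tilde B}(q,p,Y,Z)$. By (2),
$$\Big|\tilde B(c_1)[Z_1,Z_1]-\sum_ib_iF_{\tilde B}(q,p,Y,Z)(t_i)\Big|\le C\delta\theta^{2s+1}N^2 .$$
Next, $\partial_\lambda F_{\tilde B}(\xi_\lambda,p,X_\lambda,Z)=-Ue-VH$, where $U(t)$ and $V(t)$ are the linear forms
$$U=2B'(\xi_\lambda;\cdot)[X_\lambda,Z]+B''(\xi_\lambda;p,\cdot)[X_\lambda,X_\lambda]\prec\theta N^2,$$
$$V=2\tilde B(\xi_\lambda)[\cdot,Z]+2B'(\xi_\lambda;p)[X_\lambda,\cdot]\prec\delta\theta N .$$
Expand $e$ and $H$ in the $\ell_k$ and apply (3) to $U$ and $V$. By (10),
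$$\Big|\sum_ib_i(Ue+VH)(t_i)\Big|\le C\sum_k\big(\theta^kN^2\|e_k\|+\delta\theta^kN\|H_k\|\big)\le C\delta\theta^{2s+1}N^2 .$$
Integration in $\lambda$ proves (9).

*Step 4: conclusion in setting (I).* By (1), (8) and (9), for $\rho\le2$ and small $\delta$,
$$\mathcal D=\mathcal D_0\ge2\Gamma+2\kappa\Lambda-C\delta(\Gamma+\Lambda)\ge\Gamma .$$
The range $2<\rho\le4$ is covered by (7).

*Step 5: conclusion in setting (II).* For $\rho\le2$, Lemma 3.3(i) gives $\Lambda\le16\psi\|u\|^2$. Together with (7)–(9), this shows that for small $\delta$
$$\mathcal D_0\ge\Gamma-C\delta\psi\|u\|^2\qquad(\rho\le4).\tag{12}$$
If $\psi=0$, then $\dot\psi=0$ and $\mathcal D=\mathcal D_0\ge\Gamma$. Otherwise put $\lambda=\varepsilon\psi>0$. In nonpositive curvature, the differential of $y\mapsto\exp_o((1+\lambda)\log_oy)$ multiplies lengths by at least $1+\lambda$. It maps $\dot\iota_0+\dot\lambda W/(1+\lambda)$ to $\dot\iota$, where $W=-\log_{\iota_0}o$ has norm less than $r$. Therefore
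$$\|\dot\iota\|^2\ge\|(1+\lambda)\dot\iota_0+\dot\lambda W\|^2\ge(1+\lambda)\|\dot\iota_0\|^2-r^2\dot\lambda^2/\lambda,$$
where we used $\|a+b\|^2\ge\|a\|^2/(1+\lambda)-\|b\|^2/\lambda$.

By Lemma 3.3(ii), $\dot\psi^2/\psi\le C_s\delta^2\theta^{2s-1}\dot\rho^2\le C_s\Gamma$. We can thus fix $\varepsilon$, depending on $r$ and $s$, so that $r^2\dot\lambda^2/\lambda\le\Gamma/4$. By (6), $\|\dot\iota_0\|^2\ge\frac12\|u\|^2-2\|\dot c_1\|^2$. Also $\psi\|\dot c_1\|^2\le\delta^2\Gamma$. Combining these estimates with (12), we get
$$\mathcal D\ge\big(\tfrac34-2\delta^2\big)\Gamma+\big(\tfrac\varepsilon2-C\delta\big)\psi\|u\|^2\ge\tfrac12\Gamma$$
for small $\delta$. □

From now on $K,\varepsilon,\delta_0$ are as in Theorem 3.4, and $0<\delta<\delta_0$.

**Corollary 3.5** *If $\iota(\zeta)\in\Omega$, $\dot\iota=0$ and $G(\dot\sigma_i)\ge0$ for all $i$, then $\dot\zeta=0$.*

*Proof* Theorem 3.4 gives $u=0$, $G(\dot\sigma_i)=0$ for all $i$, and $\mathcal D=0$. If $c\ne0$, it also gives $\dot c=0$.

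If $c=0$, we use the Euclidean argument (cf. [2, Sect. IV.14]). The polynomial $\eta=\dot q$ has degree at most $s$ and vanishes at $0$. By Lemma 3.3, $\langle\eta,\eta'\rangle(t_i)=G(\dot\sigma_i)=0$. The Gauss rule is exact for $\langle\eta,\eta'\rangle/t$, so
$$0=2\int_0^1\frac{\langle\eta,\eta'\rangle}{t}\,dt=\|\eta(1)\|^2+\int_0^1\frac{\|\eta\|^2}{t^2}\,dt .$$
Hence $\eta=0$ and $\dot c=0$. □

## 4 Nonexpansive Steps for Accretive Vector Fields

The graph of an m-accretive field need not be smooth, so we pass from the infinitesimal inequality to the global statement by a topological argument. For $Q=(Q_1,\dots,Q_s)\in(TM)^s$ put
$$\Psi(\zeta,Q):=\big(\iota(\zeta),\ \sigma(\zeta)-Q\big)\in\mathbb R^{(2s+1)m},\qquad\sigma=(\sigma_1,\dots,\sigma_s).$$
Then (5) says that $\Psi(\zeta,Q)=(x,0)$ for some $Q\in(\operatorname{gr}hA)^s$.

**Lemma 4.1** *Let $\mathcal K$ be a compact set of pairs $(\zeta,\delta)$ with $0<\delta<\delta_0$ and $\iota(\zeta)\in\Omega$. There is $a\in(0,1)$ such that*
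$$a|\zeta-\tilde\zeta|\le|\Psi(\zeta,Q)-\Psi(\tilde\zeta,\tilde Q)|$$
*whenever $(\zeta,\delta),(\tilde\zeta,\delta)\in\mathcal K$, $\mu(Q_i,\tilde Q_i)\ge0$ for all $i$, and $|\zeta-\tilde\zeta|$, $|\sigma(\zeta)-Q|$, $|\sigma(\tilde\zeta)-\tilde Q|$ are at most $a$.*

*Proof* Otherwise take a counterexample for each $a=1/n$, and put $\tau_n=|\zeta_n-\tilde\zeta_n|>0$. Along a subsequence, $(\zeta_n,\delta_n)$ converges and $(\tilde\zeta_n-\zeta_n)/\tau_n$ tends to a unit vector $\dot\zeta$. The two values of $\Psi$ differ by $o(\tau_n)$. By the $C^1$ regularity in Lemma 3.3, it follows that $\dot\iota=0$ and $(\tilde Q_n-Q_n)/\tau_n\to\dot\sigma$. Lemma 2.3 gives $G(\dot\sigma_i)\ge0$ for all $i$, contrary to Corollary 3.5. □

**Theorem 4.2** *In setting (I) or (II), let $A$ be m-accretive and $h>0$. For each $x\in\Omega$, system (5) has exactly one solution. Its outcome $T_hx$ satisfies*
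$$d(T_hx,T_h\tilde x)\le d(x,\tilde x)\qquad\text{for all }x,\tilde x\in\Omega .$$

*Proof* By Lemma 2.2 we may take $h=1$. We let $\delta$ vary. Let $\Sigma$ be the set of pairs $(\zeta,\delta)$ with $0<\delta<\delta_0$, $\iota(\zeta)\in\Omega$ and $\sigma(\zeta)\in(\operatorname{gr}A)^s$. Define
$$\Pi:\Sigma\to\Omega\times(0,\delta_0),\qquad\Pi(\zeta,\delta)=(\iota(\zeta),\delta).$$

*$\Pi$ is a local homeomorphism.* By Lemma 2.2, $\mathcal Z\times(\operatorname{gr}A)^s\times(0,\delta_0)$ is a topological manifold of dimension $(2s+1)m+1$. The continuous map $(\zeta,Q,\delta)\mapsto(\Psi(\zeta,Q),\delta)$ sends it into a Euclidean space of the same dimension. By Lemma 4.1, this map is injective near $(\zeta,\sigma(\zeta),\delta)$ for each $(\zeta,\delta)\in\Sigma$. By invariance of domain, it is a local homeomorphism there. Its restriction to the preimage of $\Omega\times\{0\}\times(0,\delta_0)$ is $\Pi$.

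*$\Pi$ is proper.* A step from $x$ with $\rho\le4$ satisfies $\|c\|+d(z,x)\le C\delta$. For a step with $\rho>4$, we have $z=E_K(\sigma_i)$ for every $i$. Since $E_K$ is injective on the graph, all the $\sigma_i$ equal one point $(y,w)$. Hence $p$ is constant, and
$$x=\exp_y((K+1)w),\qquad z=\exp_y(Kw),\qquad c=(\log_zx,0,\dots,0).\tag{13}$$
By Lemma 2.2, these equations determine $\zeta$ as a continuous function of $x$. So preimages of compact sets are bounded. They are closed because $\operatorname{gr}A$ is closed.

It follows that all fibres of $\Pi$ have the same finite cardinality. We compute it for small $\delta$.

Suppose that $0\notin A(x)$ for some $x\in\Omega$. For small $\delta$ there is no step from $x$ with $\rho\le4$, since its stages would tend to $(x,0)\notin\operatorname{gr}A$. On the other hand, $w\ne0$ in (13), and the corresponding $\zeta$ has $\delta\rho=\sqrt{\nu_1}\,\|w\|$. For small $\delta$ it therefore has $\rho>4$, and it is the only step from $x$.

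Suppose instead that $0\in A(x)$ for all $x\in\Omega$. Monotonicity then forces $A=\{0\}$ on the open set $\Omega$. Fix $x\in\Omega$. Now $w=0$ in (13), so no step has $\rho>4$. For small $\delta$, a step with $\rho\le4$ has all $y_i\in\Omega$, whence $c=0$. The only step is $(x,0)$.

Thus $\Pi$ is a homeomorphism. Fix $\delta$ again. The step $\zeta(x)$ is continuous in $x$, and hence locally Lipschitz by Lemma 4.1. Along the geodesic from $x$ to $\tilde x$, which lies in $\Omega$, it is differentiable almost everywhere, and $G(\dot\sigma_i)\ge0$ by Lemma 2.3. Theorem 3.4 gives
$$\|\dot z\|^2\le\|\dot\iota\|^2-\mathcal D\le\|\dot\iota\|^2\quad\text{almost everywhere.}\tag{14}$$
So the curve of outcomes is no longer than the geodesic. □

## 5 Order of Approximation

We first show that the damping costs no accuracy. For smooth $A$, let $S_t$ be the local flow of $-A$.

**Theorem 5.1** *In setting (I) or (II), let $A$ be a smooth monotone field on $M$ and let $\mathcal C\subset\Omega$ be compact. There are $C,\tau_0>0$ such that*
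$$d(T_hx,S_hx)\le C(h/\delta)^{2s+1}\qquad\text{for }x\in\mathcal C,\ 0<h\le\tau_0\delta .$$
*In particular, the scheme has order $2s$. The constants depend only on $s,M,A,\mathcal C$ and, in setting (II), on $o$. They do not depend on $\delta$, $\varepsilon$ or $r$.*

*Proof* Put $\tau=h/\delta\ge h$, and let $(z,c)$ be the step from $x$. If $c=0$, then $A(x)=0$ and there is nothing to prove. Let
$$\hat A(v)=\big(d(\exp_z)_v\big)^{-1}A(\exp_zv),\qquad v\in T_zM .$$
The stage equations read $p(t_i)=h\hat A(\xi(t_i))$.

If $\rho\le4$, then $\|\xi\|\le1$ and $z$ lies in a fixed compact set; in setting (II), use $d(o,\iota_0)\le d(o,x)$. So $\hat A$ and its derivatives are bounded on the unit ball, and $\|c\|\le Ch$. If $\rho>4$, then (13) and monotonicity give $\|c\|=h\|A(y)\|\le h\|A(x)\|$. Thus $\rho\ge1$ would imply $\rho\le C\tau$ by (4). For small $\tau_0$ we therefore have $\rho<1$.

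By (11), $\hat A(\xi)\prec1$. Since $c_k=\sum_ib_i\ell_k(t_i)p(t_i)$, estimate (3) gives $\|c_k\|\le Ch\theta^{k-1}$. Then (4) gives $\delta\rho\le Ch$, so
$$\theta\le C\tau .$$
By (10) and (11), the $j$th derivatives of $q$ and $e$ are $O(\tau^j)$, and $e_k=O(\tau^{2s+1-k})$.

Let $\varphi_t$ be the flow of $h\hat A$, and put $f(t)=\varphi_{1-t}(q(t))$ and $L(t)=d\varphi_{1-t}(q(t))$. Both are smooth functions of $(h(1-t),q(t))$, so their $j$th derivatives are $O(\tau^j)$. We have $f'=L\,(p-h\hat A(q))$. At the nodes this becomes
$$f'(t_i)=-h\,(\tilde Le)(t_i),\qquad\tilde L:=L\int_0^1d\hat A(q-\lambda e)\,d\lambda,$$
and $\tilde L^{(j)}=O(\tau^j)$ as well. By (2) and (3),
$$\|c_1-\varphi_1(0)\|=\|f(1)-f(0)\|\le C\tau^{2s+1}+Ch\sum_k\tau^{k-1}\tau^{2s+1-k}\le C\tau^{2s+1}.$$
Now $\exp_z\varphi_1(0)=S_{-h}z$, and $d(x,\exp_zc_1)\le C\psi\le C\tau^{2s+1}$. Hence $d(x,S_{-h}z)\le C\tau^{2s+1}$, and it remains to apply $S_h$. □

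**Corollary 5.2** *Let $M$ be any Hadamard manifold and $s\ge1$. There is a method $\Phi_h$, consisting of a metric projection followed by a scheme with $s$ stages, whose parameters depend on $h$ but not on the field, such that:*

(i) *for every m-accretive $A$ and every $h>0$, the map $\Phi_h:M\to M$ is well defined and nonexpansive;*

(ii) *for every smooth monotone $A$, $d(\Phi_hx,S_hx)=O(h^{2s})$ as $h\to0$, uniformly on compact sets. That is, the order is at least $2s-1$.*

*Proof* Fix $o\in M$. For each integer $r\ge1$ choose a scheme of setting (II) on the ball of radius $r$, with parameter $\delta_r$. Let $r(h)$ be the largest integer $r\le1/h$ with $\delta_r^{2s+1}\ge h$, or $1$ if there is none. Then $r(h)\to\infty$ as $h\to0$. Let $\Phi_h$ be the projection onto the closed ball of radius $r(h)/2$ about $o$, followed by the scheme with $r=r(h)$. The projection is nonexpansive, so (i) follows from Theorem 4.2. For small $h$, the projection is the identity on a given compact set and $(h/\delta_{r(h)})^{2s+1}\le h^{2s}$. So (ii) follows from Theorem 5.1. □

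The constant in Theorem 5.1 involves derivatives of $A$. The next result needs no regularity of $A$. Its second part is the analogue of the Euclidean B-convergence estimate for Gauss methods [15; 2, Sect. IV.15].

**Theorem 5.3** *Fix a scheme in setting (I) or (II), and $t_*>0$. Let $A$ be m-accretive, and let $x:[0,\infty)\to\Omega$ be locally Lipschitz with $x'(t)\in-A(x(t))$ almost everywhere. For small $h$ the iterates $T_h^nx(0)$, $nh\le t_*$, are defined, and*
$$\operatorname{err}(h):=\max_{nh\le t_*}d\big(T_h^nx(0),x(nh)\big)\to0\quad\text{as }h\to0 .$$
*If $x$ is of class $C^{s+1}$, then $\operatorname{err}(h)\le Ch^s$ for $h\le h_0$. Here $C$ and $h_0$ depend on the scheme, on $t_*$ and on the curve $x$, but not otherwise on $A$.*

*Proof* Let $t\in[0,t_*+1]$ be such that the inclusion holds at the times $t+h-t_ih$. Put $z=x(t+h)$ and $g(\lambda)=\log_zx(t+h-\lambda h)$ for $\lambda\in[0,1]$. Choose $c$ so that $p$ interpolates $g'$ at the nodes. Set $\hat\zeta=(z,c)$ and
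$$\hat Q_i=\big(\exp_zg(t_i),\ d(\exp_z)_{g(t_i)}g'(t_i)\big)\in\operatorname{gr}hA .$$
We have $c=O(h)$, so $\theta=\rho=O(h^{1/s})$ by (4). Thus $e=o(h)$ and $\psi=o(h)$, uniformly in $t$, and
$$\Delta:=|\Psi(\hat\zeta,\hat Q)-(x(t),0)|\le C\big(\max\|q-g\|+\max\|e\|+\psi\big)=O(h).\tag{15}$$

We claim that, for small $h$,
$$l(t):=d(T_hx(t),x(t+h))\le C\Delta .\tag{16}$$
Apply Lemma 4.1, with $\delta$ fixed, on a compact neighbourhood of $\{(x(t),0):t\le t_*+2\}$. Decrease $a$ so that this neighbourhood contains all points within distance $a$ of that set. The number $a$ does not depend on $A$ or $h$. Consider
$$\mathcal U=\{(\zeta,Q)\in\mathcal Z\times(\operatorname{gr}hA)^s:\ |\zeta-\hat\zeta|<a/2,\ |\sigma(\zeta)-Q|<a\}.$$
For small $h$ it contains $(\hat\zeta,\hat Q)$, and $\Psi$ is injective on its compact closure. So $\Psi(\mathcal U)$ is open. On $\partial\mathcal U$ we have
$$|\Psi-\Psi(\hat\zeta,\hat Q)|\ge\min\{a^2/2,\ a-\Delta\}=a^2/2 .$$
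Hence $\Psi(\mathcal U)$ contains the open ball of radius $a^2/2$ about $\Psi(\hat\zeta,\hat Q)$, and in particular the point $(x(t),0)$. By Theorem 4.2, its preimage gives the step $\zeta$ from $x(t)$. By Lemma 4.1, $a|\zeta-\hat\zeta|\le\Delta$, which proves (16).

Since $T_h$ is nonexpansive, for any $t_0\in[0,h]$
$$d\big(T_h^nx(0),x(t_0+nh)\big)\le d(x(0),x(t_0))+\sum_{j<n}l(t_0+jh).\tag{17}$$
By induction, the iterates stay in $\Omega$ as long as the right side is small.

Suppose that $x$ is $C^{s+1}$. The inclusion then holds for all $t$, because the graph is closed. We have $g^{(j)}=O(h^j)$ for $j\le s+1$, so $q-g=O(h^{s+1})$. By (3), $c_k=O(h^k)$, and then $\rho=O(h)$ by (4). Thus $e$ and $\psi$ are $O(h^{s+1})$. Now (15)–(17), with $t_0=0$, give $\operatorname{err}(h)\le Ch^s$.

In general, Lagrange's interpolation formula gives
$$\max\|q-g\|\le Ch^2+Ch\sum_i\int_0^1|x'(t+h-t_ih)-x'(t+h-\lambda h)|\,d\lambda .$$
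Translations are continuous in $L^1$, so $\int_0^{t_*+1}l(t)\,dt=o(h)$. Hence we can choose $t_0\in[0,h]$ with $\sum_{jh\le t_*}l(t_0+jh)=o(1)$. Since $x$ is locally Lipschitz, (17) gives $\operatorname{err}(h)\to0$. □

## 6 Application to Singularities and Minimization

Like the proximal point algorithm [7], the iteration of $T_h$ finds singularities with no restriction on the step size.

**Theorem 6.1** *In setting (I) or (II), let $A$ be m-accretive with a singularity $x^*\in\Omega$, and let $h>0$. Then the fixed points of $T_h$ are exactly the singularities of $A$ in $\Omega$. If the closed ball with centre $x^*$ and radius $d(x_0,x^*)$ lies in $\Omega$, as it always does in setting (I), then the sequence $x_{n+1}=T_hx_n$ converges to a singularity of $A$.*

*Proof* If $0\in A(x)$, then $(x,0)$ is the step from $x$, so $T_hx=x$.

Conversely, suppose only that $d(T_hx,x^*)=d(x,x^*)$. Along the geodesic from $x^*$ to $x$, equality holds almost everywhere in (14), so $\mathcal D=0$. By Theorem 3.4, $\dot c=0$ at almost every point where $c\neq0$. Hence the Lipschitz function $\|c\|^2$ is constant along the geodesic. It vanishes at $x^*$, so it vanishes at $x$, which means that $0\in A(x)$. This proves the first assertion.

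The numbers $d(x_n,x^*)$ do not increase, so the sequence stays in the given ball and has a cluster point $\bar x$. By continuity, $d(T_h\bar x,x^*)=d(\bar x,x^*)$, so $\bar x$ is a singularity. Then $d(x_n,\bar x)$ is nonincreasing and tends to zero. □

Let $f:M\to\,]-\infty,+\infty]$ be proper, convex and lower semicontinuous. Its subdifferential is monotone. For each $x$, the minimizer $y$ of $f+\frac12d^2(\cdot,x)$ satisfies $\log_yx\in\partial f(y)$. So $\partial f$ is m-accretive.

**Theorem 6.2** *Let $M$ have regular curvature, let $f$ be as above and attain its minimum, and let $T_h$ be the scheme of setting (I) for $\partial f$. For every $h>0$ and $x_0\in M$, the sequence $x_n=T_h^nx_0$ converges to a minimizer of $f$. The iterates and their limit are nonexpansive functions of $x_0$. If $f$ is finite and smooth, then there are $C,h_0>0$ such that the gradient flow $S_t$ satisfies*
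$$d(x_n,S_{nh}x_0)\le C\,(nh)\,h^{2s}\qquad\text{for all }n\ge0\text{ and }h\le h_0 .$$

*Proof* The first two assertions follow from Theorems 6.1 and 4.2. If $f$ is smooth, the distance from $S_tx_0$ to a minimizer does not increase, so the trajectory stays in a compact set. Apply Theorem 5.1 on this set and add the local errors as in (17). □

*Remark 6.3* The schemes are implicit, and we have not estimated the cost of solving (5) or the size of $\delta_0$. Our fields are m-accretive on $M$. The definition of B-stability in [9] also covers fields that are monotone only on an invariant convex set, and asks the method to preserve that set; we do not claim this. Finally, the method of Corollary 5.2 need not fix singularities outside the ball onto which it projects. We leave open whether that projection can be avoided on every Hadamard manifold of bounded geometry.
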